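\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\BQ}{{\mathbb Q}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\la}{\lambda}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\ov}[1]{{\overline{#1}}}
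\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\cic}{\textsf{cic}}
\DeclareMathOperator{\bco}{bco}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}

\title[Convex invertible cones: Undecidability beyond one generator]{Convex invertible cones and Nevanlinna-Pick interpolation:\\ Undecidability beyond one generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interpolation by positive real odd functions in a matrix point amounts to membership in the convex invertible cone generated by that matrix. Cohen and Lewkowicz proposed to describe such cones through Lyapunov inequalities, and ter Horst and van der Merwe obtained a Pick type test in the suboptimal case. We show that no algorithmic test exists for two generators. For two positive stable rational matrices of a certain fixed size, not assumed to commute, it is undecidable whether the cone they generate contains a given matrix. It is also undecidable whether all elements of this cone are positive stable. For one generator both questions are decidable. Membership is undecidable as well for a fixed larger number of positive diagonal generators, where it is a scalar Nevanlinna-Pick problem for series-parallel circuits in several variables.
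\end{abstract}

\maketitle

\section{Introduction}

By Foster's theorem \cite{F24}, the impedances of one-port circuits made of inductors and capacitors are the positive real odd rational functions. All of them arise from the function $z$ by addition, positive scaling and inversion. Interpolation in this class, denoted $\PRO$, is therefore a problem of circuit design; see \cite{YS67}. Cohen and Lewkowicz made the three operations the basis of a theory of {\em convex invertible cones}, or \cic s \cite{CL97,CL07,CL09}. For a real matrix $A$ without imaginary eigenvalues, the equation $f(A)=B$ has a solution $f\in\PRO$ exactly when $B$ lies in the \cic\ generated by $A$. They conjectured that, for Lyapunov regular $A$, this \cic\ is determined by Lyapunov inequalities and the bicommutant of $A$. Ter Horst and van der Merwe \cite{tHvdM22} proved this when the associated Hill-Pick matrix is invertible. In that case membership is decided by testing one matrix for positive definiteness.\\

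\noindent{\em Several generators.}
Cones with several generators have been part of the theory from the start. If a family of matrices has a common strict Lyapunov solution, then the \cic\ it generates contains no singular matrix \cite{CL97}. For two real stable $2\times2$ matrices the converse holds, and there is a finite test \cite{CL03}. On the interpolation side, several generators correspond to series-parallel circuits with several kinds of elements. Such circuits can realize fewer functions than general ones \cite[Example 2.8]{PS11}, so a criterion may well need conditions beyond Lyapunov inequalities. The two basic questions are whether a finitely generated \cic\ contains a given matrix, and whether it contains a singular one.

We prove that both questions are undecidable for two positive stable generators of a fixed size. The generators we construct do not commute. The first question is also undecidable for $399$ positive diagonal generators. To our knowledge these are the first undecidability results for \cic s. Results of this type are well known for matrix semigroups, e.g., \cite{P70,BT00}. They do not apply directly, since a \cic\ need not contain any products, and since convexity mixes different computations. We control the mixing by working with vectors on which no energy is dissipated.\\

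\noindent{\em Summary of the paper.}
Section \ref{S:cic} contains the definitions and the case of one generator. The main result is stated in Section \ref{S:Main}. In Section \ref{S:bco} we encode Post's correspondence problem in the biconvex hull of a finite set. This hull is found inside a \cic\ of diagonal matrices in Section \ref{S:diag}, and in the action of a \cic\ with two generators on single vectors in Section \ref{S:two}. Section \ref{S:full} passes from single vectors to full matrices. The proof is completed in Section \ref{S:Proof}.

\section{Convex invertible cones with several generators}\label{S:cic}

A \cic\ in $\BR^{n\times n}$ is a set that is closed under addition, under multiplication by positive numbers, and under inversion of its invertible elements. We write $\cC(A_1,\ldots,A_k)$ for the smallest \cic\ containing $A_1,\ldots,A_k$. A \cic\ is {\em nonsingular} if all its elements are invertible. A matrix is {\em positive stable} if its eigenvalues have positive real parts. Such a matrix is Lyapunov regular in the sense of \cite{CL09,tHvdM22}.

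If an invertible matrix $E$ has an eigenvalue $\textup{i}\omega$ with $\omega\in\BR$, then $E+\omega^2E^{-1}$ is singular. By convexity, a \cic\ with positive stable generators is therefore nonsingular if and only if all its elements are positive stable; cf., \cite{CL97}.\\

\noindent{\em Formulas.}
Each element of $\cC(A_1,\ldots,A_k)$ is the value of a finite formula built from the generators by the three operations. Let the generators and $B$ be rational. For a formula of a given shape, Tarski's decision procedure for the real field \cite{T51} determines whether the positive scalars can be chosen so that the value is $B$. Hence membership is {\em semidecidable}: a search through all shapes stops if and only if $B\in\cC(A_1,\ldots,A_k)$. For one generator the search can be bounded.

\begin{proposition}\label{P:one}
For $A,B\in\BQ^{n\times n}$ it is decidable whether $B\in\cC(A)$, and whether $\cC(A)$ is nonsingular.
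\end{proposition}

\begin{proof}[\bf Proof]
If $A$ is singular, then $\cC(A)$ consists of its positive multiples. Otherwise, by induction on formulas, each element of $\cC(A)$ equals $f(A)$ for some $f\in\PRO$ without poles on the spectrum of $A$. By Foster's expansion \cite{F24}, $f$ is a positive combination of $z$ and functions $z/(z^2+t)$, $t\geq0$. Thus $\cC(A)$ is the convex cone generated by $A$ and those matrices $(A+tA^{-1})^{-1}$, $t\geq0$, that exist. By Carath\'eodory's theorem $n^2+1$ terms suffice, and Tarski's procedure applies.
\end{proof}

\noindent{\em The Lyapunov order.}
Let $\ov{\cH}(A)$ be the set of symmetric $H$ with $HA+A^TH\geq0$. We have
\begin{equation}\label{CL}
\cC(A_1,\ldots,A_k)\subset\Big\{B\in\{A_1,\ldots,A_k\}''\colon \bigcap_i\ov{\cH}(A_i)\subset\ov{\cH}(B)\Big\},
\end{equation}
since the right hand side is a \cic\ that contains the generators. The conjecture of \cite{CL09} asserts equality for $k=1$ and $A_1$ Lyapunov regular.

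\section{Main result}\label{S:Main}

\begin{theorem}\label{T:Main}
There exist integers $n_1,n_2$ such that none of the following problems can be solved by an algorithm.
\begin{itemize}
\item[(i)] Given positive stable $A_1,A_2\in\BQ^{n_1\times n_1}$, decide whether $\cC(A_1,A_2)$ is nonsingular, or equivalently, whether all its elements are positive stable.
\item[(ii)] Given positive stable $A_1,A_2\in\BQ^{n_2\times n_2}$ and $B\in\BQ^{n_2\times n_2}$, decide whether $B\in\cC(A_1,A_2)$.
\item[(iii)] Given positive definite diagonal $A_1,\ldots,A_{399},B\in\BQ^{126\times126}$, decide whether $B\in\cC(A_1,\ldots,A_{399})$.
\end{itemize}
In \textup{(i)} and \textup{(ii)} this remains true for pairs such that $\ov{\cH}(A_1)\cap\ov{\cH}(A_2)$ contains a positive definite matrix.
\end{theorem}

By Proposition \ref{P:one}, the number of generators in (i) and (ii) is the smallest possible. We have not tried to make the other numbers small. Problem (iii) asks whether some series-parallel circuit, whose elements have impedances $cz_i$ or $c/z_i$ with $c>0$, has prescribed values at $126$ given points of the positive orthant. So this scalar Nevanlinna-Pick problem has no Pick test that can be carried out by an algorithm.

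\begin{corollary}\label{C:Main}
For the matrices in Theorem \ref{T:Main}\textup{(iii)} the inclusion \eqref{CL} can be strict, and no decidable additional conditions turn it into an equality. In \textup{(ii)} and \textup{(iii)}, the length of a shortest formula for $B$, when one exists, is not bounded by any computable function of the data.
\end{corollary}

\begin{proof}[\bf Proof]
Tarski's procedure decides membership in the right hand side of \eqref{CL}. It also decides the existence of a formula of bounded length.
\end{proof}

An instance of Post's correspondence problem, as used here, consists of five pairs $(g_j,h_j)$ of words in the letters $1,2$. It is {\em solvable} if $g_{j_1}\cdots g_{j_s}=h_{j_1}\cdots h_{j_s}$ for some nonempty sequence $j_1,\ldots,j_s$. Neary \cite{N15} proved that solvability of such instances is undecidable. We reduce this problem to each of (i)--(iii).

\section{Biconvex hulls and Post's correspondence problem}\label{S:bco}

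A subset $\Gamma$ of a product of two real vector spaces is {\em biconvex} if all its sections $\{y\colon(x,y)\in\Gamma\}$ and $\{x\colon(x,y)\in\Gamma\}$ are convex; see \cite{AH86}. The smallest biconvex set containing $T$ is denoted $\bco T$. No closure is taken. We call $\Gamma$ a {\em bicone} if it is closed under the scalings $(x,y)\mapsto(sx,ty)$ with $st>0$ and under the rules
\[
(x,y),(x,y')\mapsto(x,y+y')\quad\mbox{(series)},\qquad (x,y),(x',y)\mapsto(x+x',y)\quad\mbox{(parallel)}.
\]
Bicones are biconvex. Let $\xi(x)$ be the sum of the coordinates of $x$. If $\xi(x)=\xi(y)=1$ for all $(x,y)\in T$, then the bicone generated by $T$ is
\begin{equation}\label{bicone}
\{(sx,ty)\colon(x,y)\in\bco T,\ st>0\}.
\end{equation}

\begin{proposition}\label{P:bco}
From an instance of Post's problem one can compute $x_i,y_i\in\BQ^{31}$, $0\leq i\leq399$, with $\xi(x_i)=\xi(y_i)=1$, such that $T=\{(x_i,y_i)\colon1\leq i\leq399\}$ has the following properties.
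\begin{itemize}
\item[(a)] If the instance is solvable, then $(x_0,y_0)\in\bco T$.
\item[(b)] If it is not, then no pair in $\bco T$ has first entry $x_0$ or second entry $y_0$.
\end{itemize}
\end{proposition}

The encoding of words by matrices below follows Paterson \cite{P70}. Computation by straight moves between polyhedral regions occurs in \cite{AMP95}.

\begin{proof}[\bf Proof]
\noindent{\bf Step 1.} We construct $T$. Let $[g]$ be the number with ternary expansion $g$, and set
\[
M_j=2\mat{3^{|g_j|}&0&0&[g_j]\\0&3^{|h_j|}&0&[h_j]\\0&0&6&j\\0&0&0&1},\qquad j=1,\ldots,5.
\]
Consider the directed graph on $\{0,\ldots,6\}$ with the eleven arrows $0\to j$, $j\to6$ $(1\leq j\leq5)$ and $6\to0$. The arrow $e\colon0\to j$ carries the matrix $M_e=M_j$. The other arrows carry $M_e=2I$.

Write $\BR^{31}$ as the sum of seven blocks $\BR^4$, with inclusions $\iota_0,\ldots,\iota_6$, and the span of three further standard basis vectors $p_0,p_1,p_2$. Let $\BR_+=[0,\infty)$. For an arrow $e\colon\alpha\to\beta$ put $m_e(z)=\iota_\beta M_ez-\iota_\alpha z$. Define the cones
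\begin{gather*}
L_\alpha=\iota_\alpha\BR_+^4,\qquad \Out_\alpha=\sum_{e\text{ leaves }\alpha}m_e(\BR_+^4),\qquad \In_\alpha=\sum_{e\text{ enters }\alpha}m_e(\BR_+^4),\\
Z=\{\iota_6z\colon z\in\BR_+^4,\ z_1=z_2\},\qquad N_a=\{2\xi(c)p_a-c\colon c\in L_6\},\quad a=1,2.
\end{gather*}
With $c_0=\iota_0(0,0,0,1)^T$, consider the following products, which we call {\em boxes}:
\begin{equation}\label{boxes}
\begin{gathered}
\Out_\alpha\times L_\alpha,\qquad L_\alpha\times\In_\alpha,\qquad(\Out_6+N_1+N_2)\times Z,\\
\BR_+p_a\times N_a,\qquad\BR_+(2p_0-p_a)\times\BR_+p_a,\qquad\BR_+c_0\times\BR_+c_0.
\end{gathered}
\end{equation}
In a box we always delete the zero vector from both factors. Then $\xi$ is positive on each factor. For each box take all pairs of the evident generators of its factors, normalized by $\xi=1$. These $176+176+36+8+2+1=399$ pairs form $T$. Put $x_0=p_0$ and $y_0=(p_1+p_2)/2$.

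A {\em state} is $c_0$, or a vector $\iota_\beta M_ez$ where $\iota_\alpha z$ is a state and $e\colon\alpha\to\beta$ is an arrow. We call the new state a successor of the old one. Suppose a path has passed through $j_1,\ldots,j_s\in\{1,\ldots,5\}$. The nonzero block of its state is then proportional to
\[
([g_{j_1}\cdots g_{j_s}],\,[h_{j_1}\cdots h_{j_s}],\,\nu,\,1)^T,
\]
where $\nu$ has the digits $j_1\cdots j_s$ in base $6$. So the ray of a state determines its path, and each state $c\neq c_0$ has a unique predecessor $c^-$. Put $c_0^-=c_0$. The instance is solvable if and only if some state lies in $Z$.\smallskip

\noindent{\bf Step 2.} We prove (a). The bicone generated by $T$ contains all boxes. Suppose it contains $(c,c)$ for a state $c$ with successor $c'$. The parallel rule with $(c'-c,c)$ gives $(c',c)$, and the series rule with $(c',c'-c)$ then gives $(c',c')$. Hence it contains $(c,c)$ for every state. If $c\in Z$, the same two moves with $c'=2\xi(c)p_a$ give $(p_a,p_a)$, after scaling. The parallel rule with $(2p_0-p_a,p_a)$ gives $(2p_0,p_a)$ for $a=1,2$, and the series rule gives $(2p_0,p_1+p_2)$. Now use \eqref{bicone}.\smallskip

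\noindent{\bf Step 3.} Assume from now on that no state lies in $Z$. Let $\Gamma$ be the union of the boxes \eqref{boxes} and of the boxes
\begin{equation}\label{stateboxes}
(\BR_+c+\Out_\alpha)\times\BR_+c,\qquad\BR_+c\times(\BR_+c^-+\In_\alpha),\qquad c\in L_\alpha\mbox{ a state}.
\end{equation}
No pair in $\Gamma$ has first entry $x_0$ or second entry $y_0$. So (b) follows if $\Gamma$ is biconvex.

Call a vertex together with the heads of the arrows leaving it its out-star, and define in-stars likewise. In our graph the out-stars of two different vertices have at most one vertex in common, and so do their in-stars. We use this to analyze the factors in \eqref{stateboxes}. Let $c=\iota_\alpha z$ be a state and $\la\geq0$.

Let $x=\la c+\sum_e m_e(z_e)$, where $e$ runs over the arrows leaving $\alpha$ and $z_e\in\BR^4_+$. If $x$ has exactly one nonzero block, then $x$ is $\la$ times $c$ or $\la$ times a successor of $c$. If $x$ has at least two, then $x$ determines $\alpha$. Its blocks $M_ez_e$ then determine all $z_e$, so $x$ also determines $\la c$.

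Let $y=\la c^-+\sum_e m_e(z_e)$, where $e$ runs over the arrows entering $\alpha$. The blocks of $y$ satisfy
\[
y_\alpha+\sum_{e\colon\beta\to\alpha}M_ey_\beta=\la z.
\]
If $y$ has exactly one nonzero block, then either all $z_e$ vanish and $y=\la c^-$, or that block is $y_\alpha$ and $y=\la c$. If $y$ has at least two, then $y$ determines $\alpha$, and hence $\la c$.\smallskip

\noindent{\bf Step 4.} We list the nonempty sections of $\Gamma$, omitting zero vectors. A first or second entry with a nonzero $p$-coordinate occurs in only one box, so the section over it is convex. By Step 3, the sections over the other first entries $x$ are as follows.
\begin{itemize}
\item For $x$ on the ray of a state $c\in L_\alpha$, the section is $\BR_+c^-+\In_\alpha$. Indeed, this cone contains $\In_\alpha$, $c$ and $c^-$.
\item For any other $x\in L_\alpha$, it is $\In_\alpha$.
\item For $x$ with at least two nonzero blocks, it is $L_\alpha$ if $\la=0$, and $\BR_+c$ if $\la>0$.
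\end{itemize}
The sections over the other second entries $y$ are as follows.
\begin{itemize}
\item For $y$ on the ray of a state $c\in L_\alpha$, the section is $\BR_+c+\Out_\alpha$. Indeed, $y\notin Z$, and this cone contains $\Out_\alpha$, $c$ and the successors of $c$.
\item For $y\in Z$ it is $\Out_6+N_1+N_2$, and for any other $y\in L_\alpha$ it is $\Out_\alpha$.
\item For $y$ with at least two nonzero blocks, it is $L_\alpha$ if $\la=0$, and $\BR_+c$ if $\la>0$.
\end{itemize}
All these sets are convex.
\end{proof}

\section{Diagonal generators}\label{S:diag}

For $x,y\in(-1,1)^m$ define, with the operations on vectors taken entrywise,
\[
D(x,y)=\diag\big(1,\ 2,\ 1+y,\ 1-y,\ (1+x)^{-1},\ (1-x)^{-1}\big)\in\BR^{(4m+2)\times(4m+2)}.
\]

\begin{proposition}\label{P:diag}
Let $T\subset(-1,1)^m\times(-1,1)^m$ and let $\cC$ be the \cic\ generated by $D(T)$. For $x,y\in(-1,1)^m$ we have $D(x,y)\in\cC$ if and only if $(x,y)\in\bco T$.
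\end{proposition}

\begin{proof}[\bf Proof]
The matrix $D(x,y)$ is affine in $y$, and its inverse is affine in $x$. Hence $\{(x,y)\colon D(x,y)\in\cC\}$ is biconvex, which gives one implication.

For the converse, note that inversion interchanges the sum and the parallel sum $E:F=(E^{-1}+F^{-1})^{-1}$. So $\cC$ is obtained from the generators and their inverses by positive scalings, sums and parallel sums. On positive numbers the parallel sum is homogeneous and strictly increasing in each argument. It also satisfies the elementary inequality (cf., \cite{AD69})
\begin{equation}\label{super}
(a:a')+(b:b')\leq(a+b):(a'+b'),\quad\mbox{with equality only if }a/a'=b/b'.
\end{equation}

Call a positive diagonal matrix $E=\diag(e,e_*,f_+,f_-,g_+^{-1},g_-^{-1})$ {\em admissible} if either $e_*<2e$, or the following two conditions hold:
\begin{itemize}
\item $e_*=2e$, and $f_++f_-\leq2e$ and $g_++g_-\leq2/e$ entrywise;
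\item if all these inequalities are equalities, then $E=eD(x,y)$ with $(x,y)\in\bco T$.
\end{itemize}
The generators and their inverses are admissible, and so are positive multiples of admissible matrices.

Let $E,E'$ be admissible. If one of them satisfies $e_*<2e$, then so does $E+E'$. Otherwise $E+E'$ satisfies the first condition. For $f_\pm$ this is clear. For $g_\pm$ it follows from \eqref{super}, since the vectors $g_\pm$ of $E+E'$ are $g_\pm:g'_\pm$. If equality holds throughout for $E+E'$, then it holds for $E$ and $E'$. So $E=eD(x,y)$ and $E'=e'D(x',y')$ with both pairs in $\bco T$. Equality in \eqref{super} gives $(1+x)/(1+x')=(1-x)/(1-x')$, that is, $x=x'$. Hence $E+E'=(e+e')D(x,y'')$ with $y''$ between $y$ and $y'$, and $E+E'$ is admissible.

The same argument, with the roles of $f_\pm$ and $g_\pm$ exchanged, shows that $E:E'$ is admissible. Thus every element of $\cC$ is admissible, which proves the converse.
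\end{proof}

\section{Two generators and lossless vectors}\label{S:two}

Let $\cX,\cY$ be finite dimensional real inner product spaces, whose elements we call {\em currents} and {\em voltages}. On $\cX\oplus\cY$ put $\Sigma=I\oplus-I$ and $\re E=(E+E^*)/2$. Call $E$ {\em $\Sigma$-symmetric} if $\Sigma E$ is selfadjoint. The $\Sigma$-symmetric operators with $\re E\geq0$ form a \cic\ $\cP$. They are the operators
\begin{equation}\label{hybrid}
E=\mat{R&-M^*\\M&R'},\qquad R\geq0,\quad R'\geq0,
\end{equation}
known in circuit theory as hybrid matrices of passive reciprocal networks. A vector $\zeta$ is {\em lossless} for $E\in\cP$ if $(\re E)\zeta=0$, that is, if $E^*\zeta=-E\zeta$. Set
\[
K(E)=\{(x,y)\in\cX\times\cY\colon Ex=y\},\qquad K'(E)=\{(x,y)\in\cX\times\cY\colon Ey=x\}.
\]
By \eqref{hybrid}, the lossless vectors are spanned by the currents occurring in $K(E)$ and the voltages occurring in $K'(E)$.

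\begin{lemma}\label{L:K}
Let $E,F\in\cP$.
\begin{itemize}
\item[(a)] $K(E+F)$ consists of the series combinations of a pair in $K(E)$ and a pair in $K(F)$. Likewise, $K'(E+F)$ consists of the parallel combinations of a pair in $K'(E)$ and a pair in $K'(F)$. Inversion interchanges $K$ and $K'$.
\item[(b)] The kernel of $E$ is spanned by currents and voltages.
\item[(c)] A bicone that contains $K(A_j)$ and $K'(A_j)$ for $A_1,A_2\in\cP$ contains $K(B)$ and $K'(B)$ for all $B\in\cC(A_1,A_2)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
A vector is lossless for $E+F$ if and only if it is lossless for both $E$ and $F$. This gives (a), and (c) follows by induction on formulas. If $E(x+y)=0$, then $x+y$ is lossless. So $Rx=0$ and $R'y=0$, and then $Mx=0$ and $M^*y=0$. This gives (b).
\end{proof}

Two generators and their inverses supply four partially defined maps from currents to voltages. We write
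\[
A^{(1)}=A_1,\qquad A^{(2)}=A_1^{-1},\qquad A^{(3)}=A_2,\qquad A^{(4)}=A_2^{-1},
\]
and let $j\mapsto\bar\jmath$ interchange $1$ with $2$ and $3$ with $4$.

\begin{lemma}\label{L:four}
Let $a_1,\ldots,a_4$ be injective linear maps from subspaces of $\cX$ to $\cY$ such that
\begin{equation}\label{skew}
\langle a_jx,a_{\bar\jmath}x'\rangle=-\langle x,x'\rangle,\qquad x\in\dom a_j,\quad x'\in\dom a_{\bar\jmath}.
\end{equation}
Then there are invertible $A_1,A_2\in\cP$, whose real parts are orthogonal projections, such that
\begin{equation}\label{graphs}
K(A^{(j)})\mbox{ is the graph of }a_j,\qquad j=1,\ldots,4.
\end{equation}
They are rational and computable if the maps and inner products are rational.

Suppose also that $ta_j+a_l$ is injective on $\dom a_j\cap\dom a_l$ for all $j\neq l$ and $t>0$. Then, for any invertible $A_1,A_2\in\cP$ satisfying \eqref{graphs}, all the operators $tA^{(j)}+A^{(l)}$ are invertible, and $A_1,A_2$ are positive stable.
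\end{lemma}

\begin{proof}[\bf Proof]
Let $M=a_1$ on $\dom a_1$. For $x\perp\dom a_1$ define $Mx\in\ran a_2$ by $\langle Mx,a_2x'\rangle=-\langle x,x'\rangle$ for all $x'\in\dom a_2$. By \eqref{skew} this identity then holds for all $x$, so that $-M^*a_2x'=x'$. Define $A_1$ by \eqref{hybrid}, with $R$ and $R'$ the orthogonal projections onto $(\dom a_1)^\perp$ and $(\ran a_2)^\perp$. Then $K(A_1)$ and $K'(A_1)$ are the graphs of $a_1$ and $a_2$, and $A_1$ is invertible by Lemma \ref{L:K}(b). The construction of $A_2$ is the same.

If $tA^{(j)}+A^{(l)}$ annihilates a current $x$, then $(ta_j+a_l)x=0$ by Lemma \ref{L:K}(a). If it annihilates a voltage $y$, then $y=a_{\bar\jmath}x=a_{\bar l}x'$ with $tx+x'=0$, so $(a_{\bar\jmath}+ta_{\bar l})x=0$. In both cases the vector is zero. Taking $l=\bar\jmath$ excludes imaginary eigenvalues of $A_1$ and $A_2$. Since $\re A_j\geq0$, both are positive stable.
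\end{proof}

\noindent{\em Six branches.}
We now produce $400$ prescribed pairs from four maps. Let $V=\BR^{31}$ and take $x_0,\ldots,x_{399}\in V$ from Proposition \ref{P:bco}. Let $w_0,\ldots,w_{399}$ be nonzero rational vectors in a standard Euclidean space $W$, and put $t_i=i+2$. A {\em branch} is one of the ordered pairs
\[
b\in\{21,\ 31,\ 41,\ 23,\ 24,\ 34\}.
\]
Every two-element subset of $\{1,2,3,4\}$ occurs once. Let $\varepsilon_b$, $b\neq21$, be the standard basis of $\BR^5$, and let $\varepsilon_{21}$ be minus their sum. In $\cX=V\oplus(\BR^5\otimes\BR^{400})$, with the standard inner product, set
\[
x_i^{31}=x_i+\varepsilon_{31}\otimes e_i,\qquad x_i^b=\varepsilon_b\otimes e_i\quad(b\neq31),\qquad\cX^b=\spn\{x_i^b\}_i.
\]
Then $\sum_bx_i^b=x_i$, and these identities generate all linear relations among the $x_i^b$ modulo $V$. In particular any five of the spaces $\cX^b$ are independent.

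Let $\cY=W\oplus\bigoplus_b\cY^b$, where $\cY^b$ has a basis $y_0^b,\ldots,y_{399}^b$. Define $a_j$ on $\bigoplus_{b\ni j}\cX^b$ by
\begin{equation}\label{adef}
a_jx_i^b=y_i^b,\qquad a_lx_i^b=w_i-t_iy_i^b,\qquad\mbox{for }b=jl.
\end{equation}
Modulo $W$, the map $a_j$ sends each $\cX^b$ in its domain bijectively onto $\cY^b$. For $b=jl$ we have $\dom a_j\cap\dom a_l=\cX^b$ and
\begin{equation}\label{pencil}
(ta_j+a_l)x_i^b=w_i+(t-t_i)y_i^b.
\end{equation}
So $ta_j+a_l$ is injective. Its range meets $W$ in $\BR w_i$ if $t=t_i$, and trivially if $t$ is none of the $t_i$. Thus $(x_i,w_i)$ is the parallel combination of the six series combinations $(x_i^b,w_i)$.

\begin{lemma}\label{L:inner}
One can compute a rational inner product on $\cY$, extending that of $W$ and making $W$ orthogonal to all $\cY^b$, for which \eqref{skew} holds.
\end{lemma}

\begin{proof}[\bf Proof]
We have to choose the numbers $\langle y_i^b,y_{i'}^{b'}\rangle$. Each $j\in b$ with $\bar\jmath\in b'$ imposes one condition on such a number, and that condition determines it.

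For $b=b'\in\{21,34\}$ the vectors $x_i^b$ are mutually orthogonal. We take the $y_i^b$ mutually orthogonal with $\|y_i^b\|^2=\|x_i^b\|^2/t_i$. For $\{b,b'\}=\{21,34\}$ there is no condition, and we take zero.

For $\{b,b'\}=\{31,24\}$ or $\{41,23\}$ there are two conditions. Here $\cX^b\perp\cX^{b'}$, and by \eqref{adef} only one of the two voltages in each condition has a component in $W$. So zero satisfies both conditions. For all other $b\neq b'$ there is exactly one condition, which we impose.

Finally, for $b=b'\notin\{21,34\}$ there is no condition. We give these four spaces the Gram matrix $\mu I$. The form is positive definite on $\cY^{21}\oplus\cY^{34}$, and hence on $\cY$ once $\mu$ is large.
\end{proof}

The four maps generate many pairs besides the intended ones. The next result shows that these do no harm.

\begin{proposition}\label{P:invariant}
Let $W=\BR^{31}$, $w_0=-y_0$ and $w_i=y_i$ for $i\geq1$. If the instance is not solvable, then the graphs of $a_1,\ldots,a_4$ lie in a bicone $\Gamma$ in which $(0,0)$ is the only pair with a zero entry.
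\end{proposition}

\begin{proof}[\bf Proof]
We construct three types of bicones, all consisting of pairs with nonzero entries, and then take their union.\smallskip

\noindent{\bf Step 1.} Put
\[
\Gamma_0=\{(sx,ty)\colon s,t>0,\ (x,y)\in\bco T\cup\{(x_0,-y_0)\}\}.
\]
By Proposition \ref{P:bco}(b), $\Gamma_0$ is closed under the series and parallel rules, and no two of its pairs have opposite voltages. Let $\cM_+$ consist of the pairs $(x,y)\in\cX\times W$ with
\begin{equation}\label{M}
0\neq x=x^\circ+\sum_{i,b}c_{ib}x_i^b,\qquad c_{ib}\geq0,
\end{equation}
where $x^\circ=0$ or $(x^\circ,y)\in\Gamma_0$, and where $c_{ib}>0$ only if $y$ is a positive multiple of $w_i$. Extend $\xi$ from $V$ to $\cX$ by $\xi(x_i^b)=1/6$. Then $\xi(x)>0$ in \eqref{M}, and $\cM_+$ is closed under the parallel rule.

By moving multiples of $x_i=\sum_bx_i^b$ into $x^\circ$ we can arrange that $\min_bc_{ib}=0$ for all $i$. The decomposition \eqref{M} is then determined by $x$. So if $(x,y),(x,y')\in\cM_+$, either $y$ and $y'$ are positive multiples of the same $w_i$, or both pairs are in $\Gamma_0$. Hence $\cM_+$ is closed under the series rule. A pair in $\cM_+$ shares neither its current nor its voltage with a pair in $-\cM_+$. Thus $\cM=\cM_+\cup-\cM_+$ is a bicone.\smallskip

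\noindent{\bf Step 2.} Fix a branch $b=jl$. Represent vectors by $W$-valued rational functions through the linear maps
\[
\widehat{x_i^b}=\widehat{y_i^b}=\frac{w_i}{z+t_i},\qquad\widehat w=w\quad(w\in W).
\]
These maps are injective on $\cX^b$ and on $W\oplus\cY^b$. On $\cX^b$ they turn $a_j$ and $a_l$ into multiplication by $1$ and by $z$.

Let $\Phi$ be the set of real rational functions that are finite and positive on $(0,\infty)$ and have nonnegative imaginary part on the upper half plane. It contains $1$ and $z$, and is closed under positive scalings, sums and parallel sums. Therefore
\[
\cF_b=\{(x,y)\colon0\neq x\in\cX^b,\ y\in W\oplus\cY^b,\ \widehat y=\phi\widehat x\mbox{ for some }\phi\in\Phi\}
\]
is a bicone. We claim that
\begin{equation}\label{FM}
\cF_b\cap(\cX^b\times W)=\cM\cap(\cX^b\times W).
\end{equation}

Let $x=\sum_id_ix_i^b$ and $y\in W$. If $(x,y)\in\cF_b$, then $\widehat x=y/\phi$. So $d_iw_i=\rho_iy$, where $\rho_i\geq0$ is the residue of $1/\phi$ at $-t_i$. For $d_i\neq0$ the pair $(d_ix_i^b,y)$ is thus a scaling of $(x_i^b,w_i)\in\cM$. The parallel rule gives $(x,y)\in\cM$.

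Conversely, let $(x,y)\in\cM_+$. Comparison with \eqref{M} modulo $V$ gives $c_{ib'}=d_i\delta_{bb'}+\kappa_i$ with $\kappa_i\geq0$. Then $x^\circ=-\sum_i\kappa_ix_i$, and $\xi(x^\circ)\geq0$ forces all $\kappa_i=0$. So $(x,y)$ is a parallel combination of scalings of the pairs $(x_i^b,w_i)\in\cF_b$. This proves \eqref{FM}.\smallskip

\noindent{\bf Step 3.} Let $\cG_j$ consist of the pairs $(x,y^\circ+ca_jx)$ where $c>0$, the current $x\in\dom a_j$ lies in none of the spaces $\cX^b$, and $y^\circ=0$ or $(x,y^\circ)\in\cM$. This set is closed under scalings and the series rule. If two of its pairs have the same voltage, then reduction modulo $W$ gives $cx=c'x'$. Their parallel combination is then a scaling of either pair. So $\cG_j$ is a bicone.\smallskip

\noindent{\bf Step 4.} Let $\Gamma$ be the union of $\{(0,0)\}$, $\cM$, the six sets $\cF_b$ and the four sets $\cG_j$. It contains the four graphs.

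Consider two pairs in $\Gamma$ with the same current $x\neq0$. If $x\in\cX^b$, then both are in $\cF_b$, by \eqref{FM}. Otherwise $x$ lies in at most one $\dom a_j$, so both pairs lie in one of the sets $\cM\cup\cG_j$. Each of these sets is closed under the series rule.

Consider two pairs with the same voltage $y\neq0$, and count the branches $b$ for which $y$ has a nonzero component in $\cY^b$. If there are none, both pairs are in $\cM$, by \eqref{FM}. If there is one, both are in the corresponding $\cF_b$. If there are more, both are in $\cG_j$, where $j$ is the unique index common to these branches. Hence $\Gamma$ is a bicone.
\end{proof}

\section{From single vectors to full matrices}\label{S:full}

So far we control the action of a \cic\ on single vectors. For Theorem \ref{T:Main}(ii) we need a complete target matrix that does not depend on the unknown solution of Post's problem. We modify the generators so that the \cic\ can correct the unknown part.\\

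\noindent{\em The modified generators.}
Apply the construction \eqref{adef} and Lemma \ref{L:inner} with
\[
W=\BR^{31}\oplus\BR q,\qquad w_0=q-y_0,\qquad w_i=y_i\quad(i\geq1),
\]
where $q$ is a unit vector. Adjoin two currents $u,u'$ and a voltage $v$, orthonormal and orthogonal to all previous vectors. Enlarge the domains of the four maps by setting
\begin{equation}\label{extra}
a_1u=q-v,\qquad a_1u'=q,\qquad a_2u=v,\qquad a_3u=v,\qquad a_4(u+u')=-v.
\end{equation}
The maps remain injective. The old range of $a_2$ lies in $\bigoplus_b\cY^b$, and so is orthogonal to $q$. Using this, one reads off from \eqref{extra} that \eqref{skew} still holds.

The common domain of $a_j$ and $a_l$ gains the line $\BR u$ if $j,l\leq3$, the line $\BR(u+u')$ if $\{j,l\}=\{1,4\}$, and nothing otherwise. For $t>0$ the map $ta_j+a_l$ sends a new line onto a line in $\spn\{q,v\}$. By \eqref{pencil} its old range meets this plane trivially. Hence $ta_j+a_l$ is still injective.

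Let $A_1^0,A_2^0$ be the operators from Lemma \ref{L:four} and let $\cE$ be the space on which they act. Put $Q=\re A_2^0$. Adjoin a further space of currents $\cR=\BR^{1+\dim\cE}$, with last basis vector $r$. Let $\Theta$ be the tridiagonal matrix on $\cR$ with entries $3$ on the diagonal and $1$ next to it. Then $I\leq\Theta\leq5I$, and $r$ is cyclic for $\Theta$. Choose a rational $C\colon\cR\to\cE$ with $Cr=0$, $\|C\|<1$ and $\ran C=\ran Q$. For a rational $\la\geq0$ define
\begin{equation}\label{newA}
A_1=\mat{A_1^0&0\\0&\Theta^{-1}},\qquad A_2=\mat{A_2^0&C\\C^*\Sigma&6I-\Theta+\la rr^*}.
\end{equation}
Both are $\Sigma$-symmetric. The upper right block of $\re A_2$ is $(C+\Sigma C)/2$, a strict contraction with range in $\ran Q$. So $\re A_2\geq0$, and its kernel is that of $Q$. It follows that $A_1,A_2\in\cP$ are invertible and satisfy \eqref{graphs}. By Lemma \ref{L:four} they are positive stable, and all $tA^{(j)}+A^{(l)}$ are invertible. Write $\cC=\cC(A_1,A_2)$.

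From \eqref{extra} we obtain
\begin{equation}\label{action}
A_1u=q-v,\qquad A_1^{-1}u=A_2u=v,\qquad A_1^{-1}v=u'-u,\qquad A_2v=-u-u'.
\end{equation}
Hence $S=(A_1^{-1}+A_2)/2\in\cC$ satisfies $Su=v$, $Sv=-u$ and $Sr=(3+\la/2)r$. Both $\spn\{u,v\}$ and $\BR r$ reduce $S$, and the restriction of $S$ to $r^\perp$ does not depend on $\la$. Fix $\la$ so that $3+\la/2$ is a simple eigenvalue. Let $P$ be the orthogonal projection onto $\{u,v\}^\perp$.

\begin{lemma}\label{L:S}
The linear span of $\{G\in\cC\colon Gu=Gv=0\}$ contains $p(S)P$ for every real polynomial $p$. In particular, it contains $P$, $SP$ and $rr^*$.
\end{lemma}

\begin{proof}[\bf Proof]
We first show that $S$ is positive stable on $\ran P$. Otherwise $S+\omega^2S^{-1}$ has a nonzero kernel there for some $\omega>0$. This kernel is invariant under $S$ and consists of vectors that are lossless for $S$ and $S^{-1}$. By Lemma \ref{L:K}(b) it contains a current $x\neq0$, with $x\perp u$, such that $Sx$ and $y=S^{-1}x$ are voltages. The first fact gives $x\in\dom a_2\cap\dom a_3=\cX^{23}+\BR u$. The second gives $2x=x'+x''$ with $a_1x'=a_4x''=y$. Comparing components in the spaces $\cY^b$, we get $x\in\cX^{41}+\spn\{u,u'\}$. So $x\in\BR u$, a contradiction.

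For $t>1$ the operator
\[
(S+tS^{-1})^{-1}+\frac1{t-1}S^{-1}=\frac t{t-1}(S+S^{-1})(S^2+tI)^{-1}
\]
is in $\cC$ and annihilates $u$ and $v$. The resolvents $(S^2+tI)^{-1}$ span the polynomials in $S^2$. On $\ran P$ the operator $S$ is the principal square root of $S^2$, hence a real polynomial in $S^2$, and $S+S^{-1}$ is invertible. The claim follows.
\end{proof}

Let $\cA(\zeta,\zeta')$ denote the affine space of $\Sigma$-symmetric operators $X$ with $X\zeta=\zeta'$. The next proof uses the familiar fact that invariance under inversion produces a Jordan product; cf., its use for laminates in \cite{GMS00}.

\begin{proposition}\label{P:interior}
The set $\cC\cap\cA(q,u)$ has nonempty interior in $\cA(q,u)$.
\end{proposition}

\begin{proof}[\bf Proof]
\noindent{\bf Step 1.} Let $\cD$ be the span of the differences of elements of the convex set $\cS=\cC\cap\cA(u,v)$. By \eqref{action} and Lemma \ref{L:S}, $\cD$ contains
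\[
A_1^{-1}-S,\qquad A_2-S,\qquad P,\qquad SP,\qquad rr^*.
\]
Let $E\in\cS$ be invertible, and let $G\in\cC$ annihilate $u$ and $v$. Then $(E^{-1}+\delta G)^{-1}\in\cS$ for small $\delta>0$. Differentiation at $\delta=0$ gives $EGE\in\cD$, so $EPE\in\cD$ by Lemma \ref{L:S}. This polynomial condition on $E$ holds on a nonempty open subset of the affine hull of $\cS$, and hence on all of it. Taking its quadratic part and polarizing, we find that $\cD$ is closed under
\[
X\circ Y=XPY+YPX.
\]

\noindent{\bf Step 2.} Write $\zeta\vee\eta=(\zeta\eta^*+\eta\zeta^*)\Sigma$. For $\Sigma$-symmetric $X$ we have
\begin{equation}\label{jordan}
X\circ(\zeta\vee\eta)=(XP\zeta)\vee\eta+\zeta\vee(XP\eta).
\end{equation}
The subspace $\cU=\{\zeta\colon\zeta\vee r\in\cD\}$ contains $r$. By \eqref{jordan} with $\zeta=\eta=r$, it contains $Xr$ for all $X\in\cD$.

Let $\zeta,\zeta'\in\cU$, and take $X=\zeta'\vee r$ and $\eta=r$ in \eqref{jordan}. Then $XP\zeta\in\spn\{\zeta',r\}\subset\cU$ and $Xr\in\zeta'+\BR r$. Therefore
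\begin{equation}\label{UU}
\zeta\vee\zeta'\in\cD,\qquad\zeta,\zeta'\in\cU.
\end{equation}
Now \eqref{jordan} with $\eta=r$ shows that $\cU$ is invariant under $XP$ for every $X\in\cD$. So $\cU$ is invariant under $P$, $A_1^{-1}P$ and $A_2P$.\smallskip

\noindent{\bf Step 3.} Since $r$ is cyclic for $\Theta$, we get $\cR\subset\cU$. Then \eqref{newA} gives $\ran Q\subset\cU$. In particular $u'\in\cU$, because $u'$ is a current orthogonal to $\dom a_3$. By \eqref{action}, the space $\cU+\spn\{u,v\}$ is invariant under $A_2$. It contains the range of $\re A_2$, so $A_2^*$ restricts to a skew operator on its orthogonal complement. As $A_2$ is positive stable, this complement is zero. Thus $\ran P\subset\cU$.

The vectors $u,v$ are lossless for $A_2$, so \eqref{action} gives $\langle A_2u',u\rangle=0$ and $\langle A_2u',v\rangle=1$. Since $A_2u'\in\cU$, we get $v\in\cU$, and hence $u^\perp\subset\cU$. By \eqref{UU}, $\cD$ contains every $\Sigma$-symmetric operator that annihilates $u$.

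So $\cS$ has nonempty interior in $\cA(u,v)$, and $\cS+A_1\subset\cC$ has nonempty interior in $\cA(u,q)$. The latter space contains the invertible operator $A_1^{-1}+A_1$, so its invertible elements form a dense open subset. Inversion maps this subset homeomorphically onto an open subset of $\cA(q,u)$.
\end{proof}

We also need a bound on the part that has to be corrected. It comes from a bounded set that is convex and closed under inversion, of the type studied in \cite{AL21}.

\begin{lemma}\label{L:bound}
One can compute a number $\kappa$ such that, if the instance is solvable, there is a $U\in\cC$ with $Uq=2x_0$ and $\|U\|\leq\kappa$.
\end{lemma}

\begin{proof}[\bf Proof]
\noindent{\bf Step 1.} Put
\[
U_i=\sum_{b=jl}\big(t_iA^{(j)}+A^{(l)}\big)^{-1}\in\cC.
\]
By \eqref{pencil}, $U_iw_i=\sum_bx_i^b=x_i$. We claim that the kernel of $\re U_i$ is $\BR w_i$. Any vector in this kernel is lossless for the summands with $b=34$ and $b=21$.

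Such a voltage lies in $(t_ia_3+a_4)\cX^{34}$, because of $b=34$. It has no component in $\cY^{34}$, because of $b=21$. By \eqref{pencil} it lies in $\BR w_i$.

Let $x$ be such a current. For $b=34$ we get $x=t_ix'+x''$ with $a_4x'=a_3x''$. Comparing the components in the spaces $\cY^b$ and along $v$ gives
\[
x\in\cX^{34}+\BR\big((t_i-1)u+t_iu'\big).
\]
For $b=21$ we get another representation $x=t_ix'+x''$, now with $a_1x'=a_2x''$. Here $x',x''\in\cX^{21}+\spn\{u,u'\}$. It follows that $x\in\spn\{u,u'\}$. Write $x'=\tilde x+du+d'u'$ with $\tilde x\in\cX^{21}$. The components along $v$ show that $x''=-t_i\tilde x-du$. So $(t_ia_2+a_1)\tilde x=-(d+d')q$, and \eqref{pencil} forces $d'=-d$. Thus $x$ is also a multiple of $(t_i-1)u-t_iu'$. Since $t_i>1$, we get $x=0$.\smallskip

\noindent{\bf Step 2.} Let $\zeta\in V$ be the vector of ones. Let $\eta\in W$ be $2q$ plus the vector of ones in $\BR^{31}$. Then $\langle\zeta,x_i\rangle=\langle\eta,w_i\rangle=1$ for all $i$. The operator $L=I+\delta\eta\zeta^*$ is invertible, since $\zeta\perp\eta$. The quadratic form of $\eta\zeta^*U_i$ is positive at $w_i$, which spans the kernel of $\re U_i\geq0$. Hence all $\re(LU_i)$ are positive definite for small $\delta>0$. So we can compute rational $\delta,\gamma>0$ for which all $LU_i$ lie in
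\[
\cB=\{E\colon\re E\geq\gamma(I+E^*E)\}.
\]
The set $\cB$ is convex and closed under inversion. Its elements are invertible and have norm at most $1/\gamma$.

Left multiplication by $L$ commutes with weighted arithmetic and harmonic means. Therefore
\[
\{(x,y)\colon Uy=x\mbox{ for some }U\in\cC\mbox{ with }LU\in\cB\}
\]
is biconvex. It contains $T$ and $(x_0,q-y_0)$. If the instance is solvable, it also contains $(x_0,y_0)$, and hence $(x_0,q/2)$. Any $\kappa\geq\|L^{-1}\|/\gamma$ will do.
\end{proof}

\section{The proof of the main theorem}\label{S:Proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Main}]
Take an instance of Post's problem and the data of Proposition \ref{P:bco}. All constructions above are effective and rational, and the dimensions do not depend on the instance. For generators in $\cP$, the Gram matrix of the inner product is a positive definite element of $\ov{\cH}(A_1)\cap\ov{\cH}(A_2)$.\smallskip

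(i) Take $w_i$ as in Proposition \ref{P:invariant}. Let $A_1,A_2$ be the positive stable operators given by \eqref{adef} and Lemmas \ref{L:four} and \ref{L:inner}. If the instance is not solvable, then $\cC(A_1,A_2)$ is nonsingular, by Proposition \ref{P:invariant} and Lemma \ref{L:K}(b),(c).

Conversely, suppose $\cC(A_1,A_2)$ is nonsingular. It is then closed under parallel sums, so the union of the sets $K(E)$, $E\in\cC(A_1,A_2)$, is a bicone. By \eqref{pencil} this bicone contains all $(x_i,w_i)$. So it contains $\bco T$ and $(x_0,-y_0)$. It does not contain $(x_0,0)$, and hence does not contain $(x_0,y_0)$. Thus the instance is not solvable.\smallskip

(ii) Let $A_1,A_2$ be as in \eqref{newA}. By Proposition \ref{P:interior}, the convex set $\cC\cap\cA(q,u)$ contains a simplex of full dimension with rational vertices. Membership in $\cC$ is semidecidable, so an exhaustive search finds such a simplex. We thus compute a rational $E_0\in\cA(q,u)$ and a number $\rho>0$ such that every element of $\cA(q,u)$ within distance $\rho$ of $E_0$ lies in $\cC$.

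The operator $X_0=2(x_0q^*-qx_0^*)$ is $\Sigma$-symmetric, and $X_0q=2x_0$. With $\kappa$ from Lemma \ref{L:bound}, choose a rational $\epsilon>0$ with $\epsilon(\|X_0\|+\kappa)<\rho$, and set
\[
B=E_0+\epsilon X_0.
\]
If the instance is solvable, take $U$ from Lemma \ref{L:bound}. Then $B-\epsilon U$ lies in $\cA(q,u)$, within distance $\rho$ of $E_0$. So $B=(B-\epsilon U)+\epsilon U\in\cC$.

Suppose the instance is not solvable. Let $\pi$ be the linear map on pairs that deletes the components along $u,u',\cR$ from the current and those along $q,v$ from the voltage. It sends the graphs of the present maps $a_j$ into the graphs in Proposition \ref{P:invariant}. The set $\pi^{-1}(\Gamma)$ is therefore a bicone containing the present graphs. If $B$ were in $\cC$, then by Lemma \ref{L:K}(c) this bicone would contain $(u+2\epsilon x_0,q)\in K'(B)$. So $\Gamma$ would contain $(2\epsilon x_0,0)$, which is impossible. Hence $B\in\cC$ if and only if the instance is solvable.\smallskip

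(iii) Multiply all $x_i,y_i$ by one small positive rational number, so that they lie in $(-1,1)^{31}$. This commutes with taking the biconvex hull. Put $A_i=D(x_i,y_i)$ for $i\geq1$ and $B=D(x_0,y_0)$. These matrices have size $4\cdot31+2=126$. By Propositions \ref{P:bco} and \ref{P:diag}, $B\in\cC(A_1,\ldots,A_{399})$ if and only if the instance is solvable.
\end{proof}

\section{Conclusion}

Membership and nonsingularity are decidable for convex invertible cones with one generator, and undecidable for two positive stable generators. A test like the Hill-Pick criterion of \cite{tHvdM22} therefore cannot be extended to general pairs, nor to finite families of positive diagonal matrices. The results concern exact membership and make no claim about approximation. The pairs we construct do not commute, and in Theorem \ref{T:Main}(ii) the cone they generate contains singular matrices. We do not know whether membership is decidable for two commuting generators.

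\begin{thebibliography}{99}

\bibitem{AL21} D. Alpay and I. Lewkowicz, Quantitatively hyper-positive real functions, {\em Linear Algebra Appl.} 623 (2021), 316--334.

\bibitem{AD69} W.N. Anderson and R.J. Duffin, Series and parallel addition of matrices, {\em J. Math. Anal. Appl.} 26 (1969), 576--594.

\bibitem{AMP95} E. Asarin, O. Maler and A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, {\em Theoret. Comput. Sci.} 138 (1995), 35--65.

\bibitem{AH86} R.J. Aumann and S. Hart, Bi-convexity and bi-martingales, {\em Israel J. Math.} 54 (1986), 159--180.

\bibitem{BT00} V.D. Blondel and J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, {\em Systems Control Lett.} 41 (2000), 135--140.

\bibitem{CL97} N. Cohen and I. Lewkowicz, Convex invertible cones and the Lyapunov equation, {\em Linear Algebra Appl.} 250 (1997), 105--131.

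\bibitem{CL03} N. Cohen and I. Lewkowicz, A pair of matrices sharing common Lyapunov solutions -- a closer look, {\em Linear Algebra Appl.} 360 (2003), 83--104.

\bibitem{CL07} N. Cohen and I. Lewkowicz, Convex invertible cones and positive real analytic functions, {\em Linear Algebra Appl.} 425 (2007), 797--813.

\bibitem{CL09} N. Cohen and I. Lewkowicz, The Lyapunov order for real matrices, {\em Linear Algebra Appl.} 430 (2009), 1849--1866.

\bibitem{F24} R.M. Foster, A reactance theorem, {\em Bell System Tech. J.} 3 (1924), 259--267.

\bibitem{GMS00} Y. Grabovsky, G.W. Milton and D.S. Sage, Exact relations for effective tensors of composites: necessary conditions and sufficient conditions, {\em Comm. Pure Appl. Math.} 53 (2000), 300--353.

\bibitem{tHvdM22} S. ter Horst and A. van der Merwe, Convex invertible cones and Nevanlinna-Pick interpolation: The suboptimal case, arXiv preprint, May 2022.

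\bibitem{N15} T. Neary, Undecidability in binary tag systems and the Post correspondence problem for five pairs of words, {\em STACS 2015}, LIPIcs 30, 649--661.

\bibitem{P70} M.S. Paterson, Unsolvability in $3\times3$ matrices, {\em Studies in Appl. Math.} 49 (1970), 105--107.

\bibitem{PS11} M. Prasolov and M. Skopenkov, Tiling by rectangles and alternating current, {\em J. Combin. Theory Ser. A} 118 (2011), 920--937; arXiv:1002.1356.

\bibitem{T51} A. Tarski, {\em A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.

\bibitem{YS67} D.C. Youla and M. Saito, Interpolation with positive-real functions, {\em J. Franklin Inst.} 284 (1967), 77--108.

\end{thebibliography}

\end{document}
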